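# Learning Power Spectrum Maps with the Fewest Bits: An Inverse-Ackermann Tradeoff Between Quantization and Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A power spectral density (PSD) map with $M$ channels and Sobolev smoothness $s$ over a $d$-dimensional region can be recovered from $N$ un-quantized sensors with error of order $N^{-s/d}$. This paper determines how many bits per sensor are needed to retain that accuracy when the fusion center polls the sensors in $r$ rounds and the locations, quantizers, and estimator are all optimized. Without feedback, and for $M$ up to a fixed power of $N$, the answer is $\Theta(M\log N)$. Uniform quantization followed by support vector regression is then order-optimal. For $r\ge2$ the answer is $\Theta(M+\alpha_r(N))$ uniformly in $r$, where $\alpha_2=\log^*$, $\alpha_3=\log^{**},\dots$ is the inverse-Ackermann hierarchy. Thus one round of feedback removes the logarithm, yet no fixed number of rounds reaches the Kolmogorov entropy. The upper bounds need only scalar power measurements, whereas the lower bounds allow arbitrary randomized quantizers of the entire local PSD.

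## I. Introduction

Spectrum cartography reconstructs the distribution of radio power over space and frequency from the reports of a sensor network. These reports consume the resource being mapped, so their size is a central design concern. Early schemes transmitted periodograms [2]. Romero, Kim, Giannakis, and López-Valcarce [1] replaced them with a few quantized power measurements and fitted the map in a reproducing kernel Hilbert space (RKHS) with a support vector machine (SVM). They studied the effect of the resolution numerically and left quantizer design open. Subsequent analyses cover quantized tensor and generative models [3] and the interpolation of un-quantized power maps [4]. They do not say how many bits the best possible scheme needs for a map in an RKHS.

The natural benchmark is the Kolmogorov entropy [5], which is the number of bits needed by an encoder that sees the whole map. Sharp results are available for such encoders [6] and for arbitrary functionals of the unknown function [7]. Scalar quantizers have also been related to the entropy when they act on random projections of the whole signal [8]. A sensor, however, sees a single location. In that setting, the rate of identical scalar quantizers diverges with the sensor density [9], distributed block codes keep it bounded for Gaussian fields [10], and resolution can be traded for density in bandlimited fields [11]. These works do not determine the loss relative to the entropy on a smoothness class, or the value of feedback. For the estimation of a scalar mean from one-bit reports, feedback was recently shown to be unnecessary [12], [13].

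The contribution of this paper is the exact order of the bit cost for every Sobolev RKHS and every number $r$ of polling rounds. The average number of bits per sensor at which quantization becomes harmless is as follows.

| Rounds | $1$ | $2$ | $3$ | $r\ge 2$ | $\alpha(N)+1$ |
|---|---|---|---|---|---|
| Order of bits per sensor | $M\log N$ | $M+\log^*N$ | $M+\log^{**}N$ | $M+\alpha_r(N)$ | $M$ |

Three design conclusions follow. First, without feedback, no binning, dithering, or vector quantization improves on the scheme of [1] by more than a constant factor. Second, a single round of feedback removes almost all of the overhead, although removing it entirely takes an inverse-Ackermann number of rounds. Third, for every $r$, power measurements are as efficient as arbitrary encodings of the local PSD, which supports the premise of [1].

Several ingredients of the algorithm are borrowed. Decoding a linear combination from modulo-reduced reports is the idea of Körner and Marton [14]. The last step is a rotated modulo quantizer as in [15], and tower-spaced dynamic ranges appear in [15], [16]. The functions $\alpha_r$ and their recursion are familiar from depth–size tradeoffs for circuits [17], [18], and iterated logarithms govern the rounds of set disjointness [19]. The lower bounds rest on a random map that hides tall, rare bumps from each sensor, and on a tree of bump heights of which each round resolves only one level.

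Sec. II describes the model and Sec. III states the results. Sec. IV develops the multi-round algorithm, Sec. V discusses operation without feedback, and Sec. VI concludes. The longer proofs are in the appendices.

**Notation.** Logarithms and entropies are in base 2. For $\mathbf v\in\mathbb R^M$, $|\mathbf v|^2:=M^{-1}\sum_m v_m^2$. The $k$-fold iterate of a function $F$ is $F^{(k)}$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$ and $s$ and may change between occurrences. The symbol $\asymp$ denotes equality up to such constants. Total variation is written $\mathrm{TV}$, and $d_H^2(P,P'):=\sum(\sqrt P-\sqrt{P'})^2$.

## II. System Model and Problem Statement

As in [1], the PSD at a location $\mathbf x\in\mathcal R:=[0,1]^d$ is

$$\Gamma(\mathbf x,f)=\sum_{m=1}^M l_m(\mathbf x)\phi_m(f),$$

where the integrable spectra $\phi_m$ are known and linearly independent. For a fixed real $s>d/2$, the field $\mathbf l=[l_1,\dots,l_M]^T$ belongs to

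$$\mathcal F:=\{\mathbf l:\ l_m\ge0,\ \|l_m\|_{H^s(\mathcal R)}\le1\ \text{ for all } m\}.$$

Up to equivalence of norms, $H^s$ is the RKHS of the Matérn kernel of order $s-d/2$. The case $d=s=2$ is the space of thin-plate splines. Let $S:=\lceil s\rceil$ and $\varsigma:=s-S+1\in(0,1]$. Let $\mathcal P$ be the space of polynomials of total degree less than $S$, and let $D:=\dim\mathcal P$.

A filter with bounded squared magnitude response $w(f)\ge0$ yields the *power measurement* $\boldsymbol\phi^T\mathbf l(\mathbf x)$, where $\boldsymbol\phi$ has entries $\int w\phi_m\,df$. By linear independence, every vector of $\mathbb R^M$ arises in this way from a bounded signed $w$. Every vector is therefore a difference $\boldsymbol\phi^+-\boldsymbol\phi^-$ of two realizable ones.

**Definition 1.** An *$r$-round protocol with $B$ bits* uses sensors at fixed locations $\mathbf x_1,\dots,\mathbf x_N$ and a random seed. In each round, the fusion center assigns to each sensor $n$ a length $b\ge0$ and a Borel map $q:\mathbb R^M\to\{0,1\}^b$, and it receives $q(\mathbf l(\mathbf x_n))$. The assignments are measurable functions of the seed and of all replies from earlier rounds, and the lengths always sum to at most $B$. After round $r$, the fusion center outputs $\hat{\mathbf l}$. In a *power protocol*, every $q$ is a concatenation of scalar quantizers applied to power measurements.

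The *error* of a protocol is

$$\sup_{\mathbf l\in\mathcal F}\big(\mathbb E\|\hat{\mathbf l}-\mathbf l\|^2\big)^{1/2},\qquad \|\mathbf l\|^2:=\int_{\mathcal R}|\mathbf l(\mathbf x)|^2d\mathbf x .$$

Without quantization, the best error has order $N^{-s/d}$; see (3) and Theorem 3(a) below. Fix any sufficiently large constant $C_0$. The problem is to find $b_r(N)$, the least integer $b\ge1$ for which some $r$-round protocol with $N$ sensors and $Nb$ bits has error at most $C_0N^{-s/d}$.

**Remark 1.** Only uplink bits are counted, and the fusion center schedules the message lengths. The case $r=1$ has no feedback. Measurements are exact in order to isolate the effect of quantization; see also Remark 2.

## III. Bit Cost of Learning PSD Maps

### A. The tradeoff

For integers $z\ge0$, define the Ackermann functions by

$$A_1(z):=2^z,\qquad A_{r+1}(0):=1,\qquad A_{r+1}(z+1):=A_r(A_{r+1}(z)).$$

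Their inverses are

$$\alpha_r(u):=\min\{z\ge1:A_r(z)\ge u\},\qquad \alpha(u):=\min\{r:\alpha_r(u)\le3\}.$$

The values $A_r(z)$ are powers of two, increasing in $z$ and nondecreasing in $r$. For $r\ge2$ one has $A_r(z+1)\ge2^{A_r(z)}\ge A_r(z)^2$. For $z\ge3$ one has $A_{r+1}(z-1)\ge z+1$. Consequently, for all $r$,

$$\alpha_r(u^2)\le2\alpha_r(u),\qquad A_{r+k}(3)\ge A_r(k+3).\tag{1}$$

In particular, a polynomial change of $u$ alters $\alpha_r(u)$ by a factor that is bounded uniformly in $r$. Set

$$\beta_1(u):=M\alpha_1(u),\qquad \beta_r(u):=M+\alpha_r(u)\quad(r\ge2).$$

**Theorem 1.** *There are $c,C,N_0>0$, depending only on $d,s,C_0$, such that*

$$c\,\beta_r(N)\le b_r(N)\le C\beta_r(N)$$

*for all $N\ge N_0$ and $M,r\ge1$, where the lower bound for $r=1$ assumes $M\le N^{2\varsigma/d}$. The upper bound is attained by a power protocol.*

For planar maps and integer $s$, the assumption reads $M\le N$.

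**Corollary 1.** *With $\alpha(N)+1$ rounds, $CM$ bits per sensor suffice. With $b$ bits per sensor, at least $\alpha(N)-Cb$ rounds are necessary.*

*Proof:* The first claim is immediate. An $r$-round protocol is also an $(r+1)$-round protocol, so $b_r(N)\le b$ gives $k:=\alpha_{r+1}(N)\le Cb$. By (1), $A_{r+1+k}(3)\ge N$. ∎

### B. Achievability and converse

Theorem 1 follows from two more detailed statements. The *fill distance* of the sensors is $\sup_{\mathbf x\in\mathcal R}\min_n\|\mathbf x-\mathbf x_n\|_2$.

**Theorem 2.** *Let $h=2^{-J}$ with $J\ge1$, and let the fill distance be at most $ch$. For every $r$ there is an $r$-round power protocol with $Ch^{-d}\beta_r(1/h)$ bits and error at most $Ch^s$.*

*Proof:* See Sec. IV and Appendix A. ∎

**Theorem 3.** *Suppose that an $r$-round protocol with $N$ sensors and $B$ bits has error at most $\epsilon\le c$. Then:*

*(a) $N\ge c\,\epsilon^{-d/s}$ and $B\ge cM\epsilon^{-d/s}$.*

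*(b) If $r=1$ and $M\le\epsilon^{-3\varsigma/s}$, then*

$$B\ge cM\epsilon^{-d/s}\,\frac{\log(1/\epsilon)}{\log(2+N\epsilon^{d/s})}.$$

*(c) If $r\ge2$ and $N\le B$, then $B\ge c\,\epsilon^{-d/s}\alpha_r(1/\epsilon)$.*

*Proof:* See Appendices B–D. ∎

Part (a) is the classical sampling and entropy bound. To obtain Theorem 1, apply Theorem 2 to a regular grid with $h\asymp N^{-1/d}$, apply Theorem 3 with $\epsilon=C_0N^{-s/d}$ and $B=Nb$, and use (1).

For $r\ge2$, the two theorems also settle the problem when the number of sensors is free. Among all networks with at least one bit per sensor on average, the least total number of bits for error $\epsilon$ has order

$$\epsilon^{-d/s}\big(M+\alpha_r(1/\epsilon)\big).\tag{2}$$

The source of the overhead is as follows. The Hilbert norm allows a fraction $a^{-2}$ of the region to carry bumps that are $a$ times taller than usual, for any $a$ up to a power of $N$. Every value of $a$ matters equally for the mean-square error. A sensor cannot tell a bump from the smooth background, so without feedback it must serve all $\log N$ scales. With feedback, the fusion center can search for the height, and it can afford a longer search for taller bumps because they are rarer.

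## IV. Multi-Round Algorithm

### A. Local coefficients

Fix $D$ interior points of the unit cube that are unisolvent for $\mathcal P$. Interpolation remains uniformly stable when these points are slightly perturbed. Under the hypothesis of Theorem 2, every dyadic cube $Q$ of side $2^{-j}\ge h$ therefore contains $D$ sensors whose interpolation operator $\Pi_Q$ onto $\mathcal P$ has sup-norm at most $C$ on $Q$.

The Bramble–Hilbert lemma for real orders [20] and the Sobolev embedding give $\inf_{p\in\mathcal P}\|f-p\|_\infty\le C|f|_{H^s}$ on the unit cube, where $|\cdot|_{H^s}$ is the top-order seminorm. By scaling,

$$\|f-\Pi_Qf\|_{L^\infty(Q)}^2\le C\,2^{-j(2s-d)}|f|^2_{H^s(Q)}.\tag{3}$$

The squared seminorms over disjoint cubes sum to at most $|f|^2_{H^s(\mathcal R)}$. Hence the piecewise interpolant at level $J$ has error at most $Ch^s$.

Let $Q'$ be the parent of $Q$, with $\Pi_{Q'}:=0$ when $Q=\mathcal R$. Expand $2^{js}(\Pi_Q-\Pi_{Q'})\mathbf l/C_1$ in a basis of $\mathcal P$ that is orthonormal for the uniform probability measure on $Q$. This gives $D$ *coefficients* $\mathbf v\in\mathbb R^M$ per cube. By telescoping, the coefficients determine the level-$J$ interpolant. By (3), the constant $C_1$ can be chosen so that

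$$\sum_{\mathbf v\text{ at level }j}|\mathbf v|^2\le2^{jd},\qquad\text{and hence}\qquad|\mathbf v|\le U:=h^{-d/2}.\tag{4}$$

### B. Modulo queries and tests

Each coefficient is a known linear combination of at most $2D$ vectors $\mathbf l(\mathbf x_n)$. For any $\mathbf a\in\mathbb R^M$, the number $\mathbf a^T\mathbf v$ is thus a signed sum of at most $4D$ power measurements. Suppose that the sensors report the first $k+\lceil\log4D\rceil$ binary digits of the fractional part of each measurement. The fusion center then obtains a number in $[-\frac12,\frac12)$ that equals $\mathbf a^T\mathbf v$ modulo 1 up to $2^{-k}$. This is a *query of precision $2^{-k}$*, and it costs at most $Ck$ bits. No other coefficient needs to be decoded first.

A *test at threshold $L$ with $R$ repetitions* makes $R$ queries of precision $1/8$ with independent $\mathbf a\sim\mathcal N(\mathbf 0,\mathbf I/(ML^2))$. It *fires* if some answer has magnitude at least $1/4$. Since $\mathbf a^T\mathbf v\sim\mathcal N(0,|\mathbf v|^2/L^2)$,

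$$\mathbb P\{\text{fires}\}\le\frac{64R|\mathbf v|^2}{L^2},\qquad \mathbb P\{\text{does not fire}\}\le2^{-R/4}\ \text{ if }|\mathbf v|\ge L.\tag{5}$$

The first bound is Chebyshev's inequality, because firing requires $|\mathbf a^T\mathbf v|\ge1/8$ for some query. For the second, a Gaussian of variance at least 1 has density at least $0.99$ modulo 1. It therefore lies at distance at least $3/8$ from the integers with probability at least $1/5$.

### C. Searching for the magnitude

Algorithm 1 maintains a label $z$. When $\rho$ rounds remain, the label asserts that $|\mathbf v|\le A_\rho(z)$. The key point is that about $z$ tests lower $\rho$ by one, while the new label is typically not much larger than $|\mathbf v|$.

> **Algorithm 1: Estimation of one coefficient**
>
> **Input:** number of rounds $r$, bound $U$, accuracy $\delta=2^{-k}$ with $k\ge1$.
>
> 1. Set $z=\alpha_r(U)$.
> 2. For $t=1,\dots,r-1$, with $\rho=r-t+1$ and $R_t=4(t+2k)$:
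>    - In round $t$, run an *exit test* at threshold $2^t$ and a test at each threshold $A_\rho(i)\le U$ with $1\le i<z$. All tests are independent and have $R_t$ repetitions.
>    - If the exit test does not fire, set $z=t$ and go to step 3.
>    - Otherwise, set $z$ to the largest threshold $A_\rho(i)$ whose test fired, or to 1 if there is none.
> 3. Draw a uniformly random orthogonal matrix $\mathbf O$ and set $\Lambda=2^{z+k+2}$. Query each entry of $\mathbf O\mathbf v/\Lambda$ with precision $\delta/\Lambda$, and multiply the answers by $\Lambda$ to obtain $\hat{\mathbf y}$.
>
> **Output:** $\hat{\mathbf v}=\mathbf O^T\hat{\mathbf y}$.

**Lemma 1.** *If $|\mathbf v|\le U$, then $\mathbb E|\hat{\mathbf v}-\mathbf v|^2\le C\delta^2(1+|\mathbf v|^2)$. The number of bits has expectation at most $Ck^2\beta_r(U)(1+|\mathbf v|^2)$, and it never exceeds $CM(r+k)^2U$.*

*Proof:* See Appendix A. ∎

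The protocol of Theorem 2 runs Algorithm 1 on all coefficients in parallel, with independent randomness. At level $j$ it uses $k=k_j:=(S+1)(J-j+1)$.

**Remark 2 (Measurement errors).** Theorem 2 remains valid if each sensor acts on a vector that differs entrywise from $\mathbf l(\mathbf x_n)$ by at most $h^s$. This perturbs each interpolant by at most $Ch^s$, so (4) holds with a larger $C_1$.

## V. Operation Without Feedback

For $r=1$, the optimal order is already attained by the estimator of [1]. Suppose that the filters can isolate the channels. Let $y_{n,m}$ be the midpoint of the interval containing $l_m(\mathbf x_n)$ under uniform quantization with step $2\epsilon$. Since $\mathcal F$ is uniformly bounded, each sensor sends at most $M(\log(1/\epsilon)+C)$ bits.

**Proposition 1.** *Under the hypothesis of Theorem 2, let $\epsilon=h^s$ and $0<\lambda\le\epsilon/(NM)$. Then the minimizer of*

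$$\frac1{NM}\sum_{n,m}\max\big(0,|y_{n,m}-f_m(\mathbf x_n)|-\epsilon\big)+\lambda\sum_m\|f_m\|_{H^s}^2$$

*has error at most $Ch^s$.*

*Proof:* The problem separates over $m$, and $l_m$ incurs no loss. Thus $\|\hat l_m\|_{H^s}\le1$, and each loss term of $\hat l_m$ is at most $NM\lambda\le\epsilon$. It follows that $|\hat l_m-l_m|\le3\epsilon$ at every sensor. Now apply (3) at level $J$ to $\hat l_m-l_m$. ∎

The logarithm is specific to the Hilbert norm. Any additional integrability removes it, provided that modulo queries are used.

**Proposition 2.** *Let $2<p<\infty$, and replace $H^s$ by $W^{s,p}$ in $\mathcal F$. Under the hypothesis of Theorem 2, a one-round power protocol with $CMh^{-d}$ bits has error at most $Ch^s$, where $C$ also depends on $p$.*

*Proof:* See Appendix A. ∎

## VI. Conclusions

The number of bits per sensor that makes quantization harmless for a Sobolev PSD map has been determined up to constants, uniformly in the number of rounds. The uniform quantizer and SVM of [1] are order-optimal without feedback. With feedback, modulo queries on local coefficients are order-optimal, and their excess over the Kolmogorov entropy follows the inverse-Ackermann hierarchy.

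One case is not fully settled. When $r=1$, $M$ is fixed, and the number of sensors $N\le B$ is free, Theorems 2 and 3 give the total cost $\epsilon^{-d/s}\log(1/\epsilon)$ only up to a factor $\log\log(1/\epsilon)$. The converse also does not address randomized sensor locations or message lengths chosen by the sensors.

## Appendix A: Proofs of the Upper Bounds

### A. Proof of Lemma 1

Write $u:=|\mathbf v|$.

*Validity of the label.* Initially $u\le A_r(z)$. Suppose that $u\le A_\rho(z)$ at the start of round $t$. Let $i\le z$ be the least positive integer with $u\le A_\rho(i)$.

If $i=1$, then $u\le2\le A_{\rho-1}(z')$ for every new label $z'$. If $i\ge2$, the threshold $L=A_\rho(i-1)<u\le U$ is tested. When that test fires and the loop continues, $z'\ge L$, and so

$$u\le A_\rho(i)=A_{\rho-1}(L)\le A_{\rho-1}(z').$$

If the loop is left in round $t$, then $u\le2^t$ unless the exit test has missed. Thus only two tests per round can invalidate the label. By (5), each does so with probability at most $2^{-t}\delta^2$. At step 3, therefore,

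$$\mathbb P\{u>2^z\}\le2\delta^2.\tag{6}$$

*Accuracy.* Let $y$ be an entry of $\mathbf O\mathbf v$, so that $\mathbb Ey^2=u^2$ and $\mathbb Ey^4\le3u^4$. If $|y|\le\Lambda/4=2^z/\delta$, there is no wrap-around and $|\hat y-y|\le\delta$. In every case $|\hat y|\le|y|+\delta$. Hence

$$(\hat y-y)^2\le2\delta^2+8y^2\,1\{|y|>2^z/\delta\}.$$

Since $\mathbf O$ is independent of $z$, the fourth-moment bound gives

$$\mathbb E\big[|\hat{\mathbf v}-\mathbf v|^2\,\big|\,z\big]\le2\delta^2+24\delta^2u^2+8u^2\,1\{u>2^z\}.\tag{7}$$

Together with (6), this proves the first claim.

*Cost.* Step 3 costs at most $CM(z+k)$ bits, which settles $r=1$. Let $r\ge2$ and $z_1:=\alpha_r(U)$. For $1\le t<r$, let $z_{t+1}$ be the label after round $t$ if all exit tests so far have fired, and let $z_{t+1}=0$ otherwise. Put $u_t:=8\sqrt{R_t}\,u$.

Condition on the past. The exit test of round $t$ fires with probability at most $\min(1,u_t^24^{-t})\le u_t2^{-t}$. The other tests are independent of it, and their thresholds are distinct powers of two. The label that they produce therefore has mean at most

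$$1+\sum_LL\min(1,u_t^2/L^2)\le1+4u_t.$$

It follows that

$$\mathbb Ez_{t+1}\le2^{-t}u_t(1+4u_t)\le C\,2^{-t}R_t(1+u^2).$$

The tests of round $t$ cost at most $CR_tz_t$ bits, and the final label is at most $1+\sum_{t\ge1}z_{t+1}$. The expected cost is thus at most

$$Ck\alpha_r(U)+C(k^2+Mk)(1+u^2).$$

Finally, $z_t\le U$ for all $t$, and the final label is at most $\max(U,r)$. This gives the deterministic bound. ∎

### B. Proof of Theorem 2

By Lemma 1 and (4), level $j$ contributes a root-mean-square error of at most $C2^{-js}2^{-k_j}\le Ch^s2^{-(J-j)}$. These contributions sum to at most $Ch^s$. The expected number of bits is at most

$$C\beta_r(U)\sum_{j=0}^J2^{jd}k_j^2\le B_0:=Ch^{-d}\beta_r(U),$$

and $\beta_r(U)\le C\beta_r(1/h)$ by (1).

It remains to enforce a hard budget. One may assume $r\le\alpha(U)+1\le CJ$, since further rounds lower $\beta_r(U)$ by a factor of at most 2. The costs of the coefficients are then independent and bounded by $CMJ^2h^{-d/2}$, while $B_0\ge Mh^{-d}$. By the Chernoff bound, their sum exceeds $6B_0$ with probability at most

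$$\exp(-ch^{-d/2}/J^2)\le Ch^{2s}.$$

If a round would exceed this budget, the fusion center stops and outputs zero, at a loss of at most 1. ∎

### C. Proof of Proposition 2

The $W^{s,p}$ version of (3) reads $\|f-\Pi_Qf\|^p_{L^\infty(Q)}\le C2^{-j(sp-d)}|f|^p_{W^{s,p}(Q)}$ [20]. With Jensen's inequality across channels, it gives $\sum|\mathbf v|^p\le C2^{jd}$ at level $j$. Run only step 3, with $z=\lceil2k_j/(p-2)\rceil$. Then $u^2\,1\{u>2^z\}\le\delta^2u^p$, so the right side of (7) is at most $C\delta^2(1+u^p)$. Each coefficient costs at most $CMk_j$ bits. Sum over the levels as above. ∎

## Appendix B: Random Maps and Proof of Theorem 3(a)

Let $c_2$ be a small constant. Choose $h$ so that $1/h$ is an integer and

$$\sigma:=c_2h^s\in[100\epsilon,200\epsilon].$$

Taking $\epsilon\le c$ makes $h$ as small as needed below. Divide $\mathcal R$ into $N_h:=h^{-d}\asymp\epsilon^{-d/s}$ open cubes of side $h$ with corners $\mathbf u_i$. The *local coordinate* of cube $i$ is $(\mathbf x-\mathbf u_i)/h$. For smooth $g_i$ compactly supported in $(0,1)^d$, interpolation between $L^2$ and $H^S$ gives

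$$\Big\|\sigma\sum_ig_i\Big(\frac{\cdot-\mathbf u_i}{h}\Big)\Big\|^2_{H^s}\le\frac{Cc_2^2}{N_h}\sum_i\|g_i\|^2_{H^S}.\tag{8}$$

Fix a smooth $\psi$ supported in $[\frac14,\frac34]^d$ with $\|\psi\|_{L^2}=1$.

### A. Proof of part (a)

On each cube let $l_m=\frac12\pm\sigma\psi$ in local coordinates, with $MN_h$ independent fair signs. By (8) and the Sobolev embedding, $\mathbf l\in\mathcal F$. Guess each sign by projecting $\hat l_m-\frac12$ onto $\psi$. The loss is at least $\sigma^2$ times the fraction of wrong guesses.

If $N\le N_h/2$, half of the cubes contain no sensor, and this fraction has mean at least $1/4$. If $B\le MN_h/2$, its mean is at least $1/10$ by the binary rate–distortion bound [21]. Both cases contradict $\sigma\ge100\epsilon$. ∎

### B. Bumps that look like polynomials

Let $\kappa:=2+\lceil2N/N_h\rceil$. At least half of the cubes contain at most $\kappa$ sensors; call these *cells*. Polynomials are identified with their monomial coefficient vectors in local coordinates.

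**Lemma 2.** *There is a power of two $\tau\in[\kappa^{-C},1]$ with the following property. Each cell contains at most $\kappa$ disjoint boxes $G$ and supports a smooth random function*

$$g=\xi\tilde\psi+\tau\sum_G\chi_GW_G,$$

*where $\tilde\psi$ and $\chi_G$ are deterministic, and $\xi\in\mathbb R$ and $W_G\in\mathcal P$ are independent standard Gaussians, such that:*

1. *At every sensor in $G$, $g=\xi p_G+\tau W_G$, where $p_G\in\mathcal P$ has norm at most $C$. At all other sensors, $g=0$.*
2. *$\|\tilde\psi\|_{L^2}\in[0.9,1.1]$ and $\mathbb E\|g-\xi\tilde\psi\|_{L^2}^2\le10^{-4}$.*
3. *$\mathbb E\|g\|_{H^S}^2\le C$, and $\|g\|_{H^S}$ is at most $C$ times the largest magnitude of the Gaussians involved.*

*Proof:* Let $\eta:=c_3\kappa^{-2S-1}$ with $c_3$ small. Shift a grid of mesh $\eta$ so that every sensor of the cell is at distance at least $\eta/(4\kappa)$ from all grid hyperplanes. This is possible because, in each coordinate, the sensors exclude at most half of the shifts.

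The boxes are the grid cubes that contain a sensor and meet $[\frac14,\frac34]^d$. Let $\chi_G$ be a smooth cutoff supported in $G$ and equal to 1 at its sensors, with derivatives of order $k\le S$ bounded by $C(\kappa/\eta)^k$. Let $p_G\in\mathcal P$ be the Taylor polynomial of $\psi$ at the center of $G$, and set

$$\tilde\psi:=\psi+\sum_G\chi_G(p_G-\psi).$$

Claim 1 holds by construction.

On $G$, the derivatives of $p_G-\psi$ of order $k\le S$ are bounded by $C\eta^{S-k}$. The boxes have total volume at most $\kappa\eta$. Hence

$$\|\tilde\psi-\psi\|_{H^S}^2\le C\kappa^{2S+1}\eta=Cc_3.$$

Take $\tau$ within a factor 2 of $c_3(\eta/\kappa)^S$. Then $\|\tau\chi_GW_G\|^2_{H^S}\le Cc_3^2\|W_G\|_2^2\operatorname{vol}(G)$. Claims 2 and 3 follow for small $c_3$. ∎

### C. The prior

In the rest of this appendix, assume $N\le N_h^2$ and $M\le Ch^{-3\varsigma}$. Put $\gamma:=\varsigma/16$. The *background* $Y=(Y_1,\dots,Y_M)$ has independent entries. Each entry is $\frac12$ plus $h^\gamma$ times a polynomial in $\mathcal P$ whose coefficients in the global coordinate $\mathbf x$ are independent standard Gaussians.

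Let the *amplitudes* $a_i\in[0,h^{-\gamma}]$ be i.i.d. with $\mathbb Ea_i^2\le1$. For each cell $i$, let $g_{i,1},\dots,g_{i,M}$ be copies of its function from Lemma 2. With all these variables independent, define

$$l_m(\mathbf x):=Y_m(\mathbf x)+\sigma\sum_{\text{cells }i}a_i\,g_{i,m}\Big(\frac{\mathbf x-\mathbf u_i}h\Big).\tag{9}$$

**Lemma 3.** *Project the output of the protocol onto $\{\|\hat{\mathbf l}\|\le1\}$, which does not increase its error. Then $\mathbb E\|\hat{\mathbf l}-\mathbf l\|^2\le2\epsilon^2$ under (9).*

*Proof:* The number of Gaussians in (9) is polynomial in $1/h$. Except with probability $\exp(-h^{-c})$, all of them have magnitude at most $h^{-\gamma/2}$. On that event, $\|Y_m-\frac12\|_{H^s}\le Ch^{\gamma/2}$ and $a_i^2\|g_{i,m}\|^2_{H^S}\le Ch^{-3\gamma}$.

Truncate the latter variables at this bound. For each $m$ they are independent over $i$ and have bounded means. By Hoeffding's inequality, their sum exceeds $CN_h$ with probability at most $\exp(-cN_hh^{6\gamma})$, and $6\gamma<d$.

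By (8), therefore, $\|l_m-\frac12\|_{H^s}\le Cc_2+Ch^{\gamma/2}$ for all $m$, except with probability $\exp(-h^{-c})$. For small $c_2$ this implies $\mathbf l\in\mathcal F$. The loss is always at most $(1+\|\mathbf l\|)^2$, which has a bounded second moment. By the Cauchy–Schwarz inequality, the exceptional event contributes at most $\epsilon^2$. ∎

### D. Masking by the background

Consider two Gaussian laws on $\mathbb R^k$ with the same mean and covariances $\Sigma\preceq\Sigma'\preceq(1+\rho)\Sigma$. The relative entropy of the second with respect to the first is at most $k\rho^2/4$ nats. Pinsker's inequality then gives

$$\mathrm{TV}\le\sqrt k\,\rho.\tag{10}$$

Fix a cell and regard $Y$ as a vector of $\mathbb R^{MD}$ in its local coordinates. The covariance of this vector is at least $ch^{2(\gamma+S-1)}\mathbf I$. If the cell has amplitude $a$, the sensors in box $G$ see the values of the $M$ polynomials

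$$Y+\sigma a(\xi p_G+\tau W_G),\tag{11}$$

where $\xi$ and $W_G$ now collect all channels. The second term has covariance at most $(C_3\sigma a)^2\mathbf I$, where the constant $C_3$ is a power of two.

Let $V$ be any centered Gaussian vector independent of $Y$, with covariance at most $(C_3\sigma h^{-\gamma})^2\mathbf I$. By (10),

$$\mathrm{TV}(Y+V,Y)\le C\sqrt M\,h^{2\varsigma-4\gamma}\le Ch^{4\gamma}\le\theta:=h^\gamma.\tag{12}$$

Given the seed, the first-round replies from $G$ form a Borel function $q_G$ of (11), with $b_G$ bits. Let $P_{G,\omega}(y)$ be the law of $q_G(y+\omega W)$, where $W$ is a standard Gaussian vector. Define

$$e_G(\omega):=\mathbb E\,H\big(P_{G,\omega}(Y)\big)\in[0,b_G].$$

For $V$ as above, (12) gives

$$\mathbb E\,H\big(P_{G,\omega}(Y+V)\big)\ge e_G(\omega)-\theta b_G.\tag{13}$$

Both remaining proofs charge the information available at a given scale to an increment of $e_G$.

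## Appendix C: Proof of Theorem 3(b)

If $N>N_h^2$, the claim follows from part (a). Assume $N\le N_h^2$ and let $J:=\lfloor\gamma\log(1/h)\rfloor$. For $1\le j\le J$, the $j$-th prior is (9) with $a_i=2^j$ with probability $4^{-j}$, and $a_i=0$ otherwise.

Fix the seed and a cell $i$, and condition on $a_i=2^j$. Write $\omega:=\sigma2^j$. Let $V_G$ be the second term of (11), and let $T_G:=q_G(Y+V_G)$. By (13),

$$H(T_G\mid Y,\xi)\ge e_G(\tau\omega)-\theta b_G.$$

Next, choose an independent Gaussian $V'$ such that $V_G+V'$ has covariance $(C_3\omega)^2\mathbf I$. By (12), and because conditioning reduces entropy,

$$H(T_G\mid Y)\le H\big(q_G(Y+V'+V_G)\,\big|\,Y,V'\big)+\theta b_G\le e_G(C_3\omega)+\theta b_G.$$

Given $(Y,\xi)$, the $T_G$ are independent. Given $Y$, all other replies in the network are independent of $(\xi,(T_G)_G)$. Hence

$$I(\xi;\text{all replies}\mid Y)\le\sum_G\big[e_G(C_3\sigma2^j)-e_G(\tau\sigma2^j)+2\theta b_G\big].$$

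Let $I_{i,j}$ be the left side averaged over the seed. The functions $e_G$ do not depend on $j$, and $C_3/\tau$ is a power of two. The sum over $j$ therefore telescopes:

$$\sum_{j=1}^J\sum_iI_{i,j}\le B\big(\log(C_3/\tau)+2\theta J\big)\le CB\log\kappa.\tag{14}$$

Suppose that the right side is at most $JMN_h/4$. Then, for some $j$, at least $N_h/4$ cells have $I_{i,j}\le M$. In each of them, the Gaussian rate–distortion bound [21] gives $\mathbb E[|\hat\xi-\xi|^2\mid a_i=2^j]\ge1/4$ for every estimate $\hat\xi$ based on $Y$, the seed, and the replies.

Apply this to the coefficients of the projection of $(\hat{\mathbf l}-Y)/\omega$ onto $\tilde\psi$. By Lemma 2, the conditional root-mean-square error on the cell, in local coordinates, is at least $\omega(0.9\cdot0.5-0.01)\ge0.4\,\omega$. Thus

$$\mathbb E\|\hat{\mathbf l}-\mathbf l\|^2\ge\tfrac14\cdot4^{-j}\cdot0.16\,\omega^2=0.04\,\sigma^2>2\epsilon^2.$$

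This contradicts Lemma 3. Hence $B\ge cMN_hJ/\log\kappa$, which is part (b). ∎

## Appendix D: Proof of Theorem 3(c)

By restricting to maps with identical entries and averaging the entries of the output, one may assume $M=1$. Let $K_0$ be a large constant and set

$$K:=\lceil K_0B/N_h\rceil.$$

Constants $C$ in Secs. A–D of this appendix do not depend on $K_0$. The proof of part (a) gives $K\ge K_0/2$, and $N\le B$ gives $\kappa\le K$.

It suffices to derive a contradiction from

$$A_r(5K)\le h^{-\gamma}.\tag{15}$$

Indeed, if (15) fails, then $\alpha_r(h^{-\gamma})\le5K$, and part (c) follows from (1). Note that (15) implies $\theta\le4^{-K}$ and $N\le N_h^2$.

### A. A tree of amplitudes

Build an ordered tree of depth $r$ depth-first, using a counter that starts at $K$. The root has $K$ children. For every other node $w$, let $z_w$ be the value of the counter when $w$ is entered.

- If $w$ has depth less than $r$, give it $k_w:=2^{z_w^5}$ children and multiply the counter by $k_w$.
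- If $w$ is a leaf, multiply the counter by 16. The new value is the amplitude of the leaf.

Let $\nu$ be the law of the leaf reached by descending to uniformly chosen children. Leaves are identified with their amplitudes, and $\nu(w)$ is the probability of passing through $w$. For every node $w$ of depth $t\ge1$, induction gives

$$z_w\ge2^{t-1}K,\qquad\nu(w)\ge1/z_w,\qquad a\le z_w\ \text{ for every leaf }a\text{ created before }w.\tag{16}$$

Let $Z_0:=K$, and let $Z_k$ be the counter after the $k$-th subtree of the root is complete. The amplitudes in that subtree lie in $(Z_{k-1},Z_k]$. Since $r\ge2$, one has $Z_k\ge2^KZ_{k-1}$.

To bound the largest amplitude, let $F_\rho(z)$ be the counter on leaving a non-root node of height $\rho$ that was entered with value $z\ge K$. With $k=2^{z^5}$,

$$F_0(z)=16z,\qquad F_{\rho+1}(z)=F_\rho^{(k)}(kz).$$

The claim is that, for all $\rho\ge1$,

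$$F_\rho(z)\le A_\rho(5kz)\le A_\rho^{(4)}(z).$$

The second inequality holds because $5kz\le A_1^{(3)}(z)$. The first holds for $\rho=1$ because $F_1(z)=2^{4k}kz$. For larger heights it follows by induction:

$$F_{\rho+1}(z)\le A_\rho^{(4k)}(kz)\le A_\rho^{(4k)}\big(A_{\rho+1}(kz)\big)=A_{\rho+1}(4k+kz).$$

The same computation at the root gives $Z_K=F_{r-1}^{(K)}(K)\le A_r(5K)\le h^{-\gamma}$.

One may therefore use (9) with the amplitude law $\mu(a):=\nu(a)/a^2$ on the leaves, the remaining mass being placed at 0.

### B. Reduction to one cell

Under this prior, at least $N_h/4$ cells send at most $4B/N_h\le4K/K_0$ bits in expectation. Fix one of them. Let $\Omega$ consist of the seed, $Y$, and the variables of all other cells. Let $\pi_t$ be the concatenated replies from this cell in rounds $1,\dots,t$, and let $\ell_t$ be its length.

By induction, $(\Omega,\pi_t)$ determines all replies in the network through round $t$. It therefore determines $\ell_{t+1}$ when $t<r$, and $\hat l$ when $t=r$. Given $\Omega$, the possible values of $\pi_t$ form a prefix-free set, so at most $2^x$ of them have length at most $x$.

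Write $\mathbb P_\mu$ for the prior. Write $\mathbb P_\nu$ for the law in which the amplitude $a$ of this one cell is drawn from $\nu$ instead. The law of $\Omega$ is the same under both.

Call $\Omega$ *typical* if $\mathbb E_\mu[\ell_r\mid\Omega]\le K/2$. By Markov's inequality, this fails with probability at most $8/K_0$. For typical $\Omega$,

$$\ell_1\le K/2,\qquad\ell_{t+1}\le K/\mathbb P_\mu(\pi_t\mid\Omega).\tag{17}$$

**Lemma 4.** *Under $\mathbb P_\nu$, any function of $(\Omega,\pi_r)$ equals $a$ with probability at most $1/6$.*

### C. Proof of Lemma 4

Let $w_t$ be the ancestor of $a$ at depth $t$. For $1\le t<r$, define the event

$$E_t:=\{\ell_{t+1}\le z_{w_t}^4\}.$$

The plan is to show that these events are likely, because the transcript keeps resembling that of a smaller and much more frequent amplitude.

*Step 1: The first round confuses neighboring subtrees.* Let $P_k$ be the law of $\pi_1$ given $\Omega$ and given that $w_1$ is the $k$-th child of the root. It will be shown that

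$$\frac1K\sum_{k=3}^{K-1}\mathbb E\,\mathrm{TV}(P_k,P_{k-1})\le\frac C{\sqrt{K_0}}.\tag{18}$$

The following standard facts are used [22]. The Hellinger distance $d_H$ is a metric that dominates $\mathrm{TV}$. Its square is convex, subadditive over products, and bounded both by 2 and by the relative entropy.

Fix the seed and $k$, and put $\omega:=\sigma Z_{k-3}$ and $\omega':=\sigma Z_{k+1}$. Let $a$ be any amplitude in subtree $k-1$ or $k$, so that $2^K\omega\le\sigma a\le2^{-K}\omega'$. Since $\tau\ge K^{-C}$, one has $\tau\sigma a\ge\omega$ when $K_0$ is large. The vectors (11) then have the same joint law as $Y+V_G+\omega W_G$, where

$$V_G:=\sigma a\,\xi p_G+\big((\tau\sigma a)^2-\omega^2\big)^{1/2}W'_G$$

and the $W'_G$ are new independent standard Gaussians. Given $Y$ and $(V_G)_G$, the replies from the boxes have law $\bigotimes_GP_{G,\omega}(Y+V_G)$. The other first-round replies are determined by $\Omega$.

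Let $X\sim\mathcal N(\mathbf 0,(\omega'^2-\omega^2)\mathbf I)$ be independent of everything else. The average of $P_{G,\omega}(Y+X)$ over $X$ is $P_{G,\omega'}(Y)$. Bounding $d_H^2$ by the relative entropy and using (13) gives

$$\begin{aligned}\mathbb E\,d_H^2\big(P_{G,\omega}(Y+X),P_{G,\omega'}(Y)\big)&\le e_G(\omega')-\mathbb E\,H\big(P_{G,\omega}(Y+X)\big)\\&\le e_G(\omega')-e_G(\omega)+\theta b_G.\end{aligned}$$

By (10), $\mathrm{TV}(X+V_G,X)\le C4^{-K}$. The same bound therefore holds with $X+V_G$ in place of $X$, up to an additive $C4^{-K}$. Combine the two bounds by the triangle inequality, and then replace $Y+X$ by $Y$ using (12). The result is

$$\mathbb E\,d_H^2\big(P_{G,\omega}(Y+V_G),P_{G,\omega}(Y)\big)\le4\big[e_G(\omega')-e_G(\omega)\big]+C4^{-K}(1+b_G).$$

The reference law $\bigotimes_GP_{G,\omega}(Y)$ does not depend on $a$. Subadditivity, convexity, and the triangle inequality now give

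$$\mathbb E\,d_H^2(P_k,P_{k-1})\le\sum_G\Big(16\big[e_G(\sigma Z_{k+1})-e_G(\sigma Z_{k-3})\big]+C4^{-K}(1+b_G)\Big).$$

When summed over $k$, the brackets telescope to at most $4b_G$. There are at most $K$ boxes, and $\sum_Gb_G$ has mean at most $4K/K_0$ over the seed. Hence $K^{-1}\sum_k\mathbb E\,d_H^2(P_k,P_{k-1})\le C/K_0$. The Cauchy–Schwarz inequality yields (18).

*Step 2: $E_1$ is likely.* Let $\Omega$ be typical, and let $w_1$ be the $k$-th child with $3\le k\le K-1$. There are at most $2^{K/2}$ values of $\pi_1$. Under $P_k$, the event $P_{k-1}(\pi_1)<2^{-K}$ therefore has probability at most $2^{-K/2}+\mathrm{TV}(P_k,P_{k-1})$.

Write $z:=z_{w_1}=Z_{k-1}$, and note that $z\ge K2^K$. Outside the above event, subtree $k-1$ alone gives

$$\mathbb P_\mu(\pi_1\mid\Omega)\ge\frac{2^{-K}}{Kz^2}\ge z^{-3}.$$

Then (17) gives $\ell_2\le Kz^3\le z^4$. Accounting for the three omitted values of $k$ and using (18),

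$$\mathbb P_\nu\{\Omega\text{ is not typical or }E_1\text{ fails}\}\le C/\sqrt{K_0}.\tag{19}$$

*Step 3: Each later round resolves one level.* Condition on a typical $\Omega$ and on $w_t=w$, where $1\le t<r$. Write $z:=z_w$. On $E_t$, the transcript $\pi_{t+1}$ belongs to a set $\mathcal T$ of at most $2^{z^4}$ strings.

Suppose first that $t\le r-2$. Let $p_k(\pi)$ be the probability that $\pi_{t+1}=\pi$, given that $w_{t+1}$ is the $k$-th child of $w$. Call the pair $(\pi,k)$ *early* if $\sum_{k'<k}p_{k'}(\pi)<1$. For each $\pi$, the sum of $p_k(\pi)$ over early pairs is less than 2. The probability that $E_t$ holds and the realized pair is early is thus at most

$$2|\mathcal T|/k_w\le1/z.$$

If the pair is not early, write $z':=z_{w_{t+1}}$. By (16), each earlier sibling has $\nu$-mass at least $1/z'$ and amplitudes at most $z'$. Hence $\mathbb P_\mu(\pi_{t+1}\mid\Omega)\ge z'^{-3}$, and (17) shows that $E_{t+1}$ holds.

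Suppose next that $t=r-1$. The children of $w$ are equally likely leaves, and each string in $\mathcal T$ produces one guess. The probability that $E_{r-1}$ holds and the guess is correct is at most $|\mathcal T|/k_w\le1/z$.

By (16), these bounds sum over $t$ to at most $2/K$, whatever the value of $r$. Together with (19), the guess is correct with probability at most $C/\sqrt{K_0}$. This is at most $1/6$ when $K_0$ is large. ∎

### D. Completion of the proof

All norms below are $L^2$ norms on the cell in local coordinates. The event $|\xi|\in[0.7,1.7]$ has probability greater than $0.39$. By Lemma 2, $\|g-\xi\tilde\psi\|_{L^2}\le0.1$ with probability at least $0.99$. Hence $\|g\|_{L^2}\in[\frac12,2]$ with probability at least $1/3$.

If, in addition, $\|\hat l-l\|_{L^2}<\sigma a/4$, then

$$\|\hat l-Y\|_{L^2}\in(\sigma a/4,\ 9\sigma a/4).$$

This identifies $a$, because distinct amplitudes differ by a factor of at least 16. Lemma 4 therefore gives

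$$\mathbb P_\nu\{\|\hat l-l\|_{L^2}\ge\sigma a/4\}\ge1/6.$$

Since $\mu(a)a^2=\nu(a)$, the mean-square error on the cell under $\mathbb P_\mu$ is at least $\sigma^2/96$. This holds for at least a quarter of all cubes, so the total mean-square error is at least $\sigma^2/384>2\epsilon^2$. This contradicts Lemma 3, and hence (15) is false. ∎
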